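# Sharp Bounds on Negative Curvature at Limit Points of a Nonmonotone Trust Region Algorithm with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the first-order convergence theorem of Yu and Wang for a trust region algorithm with memory extends to second order. We use exact Hessians and exact subproblem solutions, and consider bounded infinite runs on $C^2$ functions of $n$ variables. Let $\mu$ be the upper limit of the memory weights, and let $L\ge0$ bound the Hessian eigenvalues at the limit points from above. The least Hessian eigenvalue is at least $-\mu L/(1-\mu)$ at every limit point, and at least $-(\mu+\cdots+\mu^{n-1})L$ at some limit point. Both constants are optimal when $n\ge2$ and the cap on the weights is smaller than the first trial radius. For every choice of the parameters we also construct a coercive polynomial in two variables on which, from an open set of starting points, all limit points are nondegenerate saddle points.

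**Keywords** Trust region · Memory model · Second-order convergence · Saddle point · Sharp bound

**Mathematics Subject Classifications (2010)** 65K05 · 90C30

## 1 Introduction

We study the problem

$$\min\ f(x),\quad x\in R^n, \tag{1}$$

where $f$ has continuous second derivatives.

A main reason for solving (1) by a trust region method is that it can use negative curvature. With exact Hessians, accurate subproblem solutions and a suitable radius update, its limit points have positive semidefinite Hessians [1, 2], [3, Theorem 6.6.8]. This theory has been extended to fully quadratic derivative-free models [4] and to wide classes of radius updates [5].

A model with memory is a weighted average of the current quadratic model and the earlier ones. Gould, Lucidi, Roma and Toint [6] introduced such models for line search methods, and Conn, Gould and Toint [3] analyzed a trust region version in their framework of conditional models. Yu and Wang [7] combined memory with the nonmonotone test of Toint [8]. They proved that the model gradients tend to zero, and that the true gradients do so if the model Hessians are modified to be uniformly positive definite.

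It is natural to expect a second-order theorem when that modification is omitted. By Lemma 3 of [7], the memory changes the Hessian by at most a constant times the radius. Moreover, Chayti, Doikov and Jaggi [9] have shown that averaged Hessians lead to approximate second-order points in a cubically regularized method. Averaged models are also studied by Puiu [10], for positive definite curvature matrices only.

We show that the expected theorem is false, and we find the exact statement that replaces it. The trust region steps need not become short, so the memory need not fade. Positive curvature remembered from one saddle point can then cancel the negative curvature at the next. For bounded infinite runs with exact Hessians and exact subproblem solutions, and with $\mu$ and $L$ as in the abstract, the results are as follows.

- Some limit point has least Hessian eigenvalue at least $-(\mu+\cdots+\mu^{n-1})L$, and every limit point has least eigenvalue at least $-\mu L/(1-\mu)$ (Theorem 1).
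- Suppose that $n\ge2$ and that the cap on the weights is below the first trial radius, as in the experiments of [7]. Then the first bound is attained with $2n$ limit points, all of them nondegenerate saddle points, and the second bound is approached arbitrarily closely (Theorem 3).
- For any parameters, some polynomial in the plane, depending on those parameters, has an open set of starting points from which only nondegenerate saddle points are limit points (Theorem 4).

Theorem 2 shows that, when all limit points are nondegenerate, this failure requires a special configuration of at least three saddle points. We know of no earlier sharp bound on the negative curvature that a memory model can conceal. Our statements concern the algorithm of [7], and we make no claim about the conditional framework of [3].

Some of the tools are borrowed. Tracking a determinant under rank-one updates is familiar from least squares estimation [11]. Prescribing the iterates and then interpolating a function is the method of [12]. Symmetric cycles, on a cube and on a polygon, appear in the counterexamples of Powell [13] and Dai [14] for other algorithms.

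Section 2 states the algorithm, Section 3 proves the bounds, and Section 4 gives the examples. Section 5 concludes.

## 2 Algorithm

Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. The local model and the memory model are

$$m_k(x)=f(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle,$$

$$m_k^M=(1-\mu_k)m_k+\mu_km_{k-1}^M. \tag{2}$$

Here $\mu_0=0$. For $k\ge1$ and a trial radius $\Delta$, the weight is

$$\mu_k=\min\{\bar\mu,\|x_k-x_{k-1}\|,\Delta\}. \tag{3}$$

Let $g_k^M$ and $H_k^M$ be the gradient and Hessian of $m_k^M$ at $x_k$. The trial step $d_k$ is a global solution of

$$\min\ m_k^M(x_k+d)\quad\text{s.t.}\quad\|d\|\le\Delta. \tag{4}$$

Put $Pred_k=m_k^M(x_k)-m_k^M(x_k+d_k)$ and

$$\rho_{1,k}=\frac{f(x_{l(k)})-f(x_k+d_k)}{\sum_{i=l(k)}^kPred_i},\qquad \rho_{2,k}=\frac{f(x_k)-f(x_k+d_k)}{Pred_k}.$$

In [7], $l(k)$ is the index of the largest function value in a recent window. Our results hold for every choice of $l(k)\in\{0,\dots,k\}$, including the monotone choice $l(k)=k$.

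**Algorithm 2.1** [7]

- **Step 0:** Choose $x_0$, $\bar\mu,\eta\in(0,1)$ and $\Delta_{\min}>0$. Set $k=0$.
- **Step 1:** Stop if $g_k=0$. Otherwise set $\Delta=\Delta_{\min}$.
- **Step 2:** Form $m_k^M$. If $g_k^M=0$, change the linear term of $m_k^M$ so that $g_k^M=g_k$.
- **Step 3:** Solve (4). If $\max\{\rho_{1,k},\rho_{2,k}\}<\eta$, halve $\Delta$ and return to Step 2.
- **Step 4:** Set $\Delta_k=\Delta$ and $x_{k+1}=x_k+d_k$, increase $k$, and return to Step 1.

Despite its name, $\Delta_{\min}$ is the first and largest trial radius. Unless a trial is mentioned, quantities indexed by $k$ refer to the accepted step. The replacement in Step 2 never occurs in our examples.

We use the standard facts about (4).

**Lemma 1** [1, 3] *Let $d_k$ solve (4), and let $\|H_k^M\|\le b$ with $b>0$. There is $\lambda_k\ge0$ such that*

$$(H_k^M+\lambda_kI)d_k=-g_k^M,\qquad H_k^M+\lambda_kI\succeq0,\qquad\lambda_k(\Delta-\|d_k\|)=0.$$

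*Moreover,*

$$Pred_k\ge\tfrac12\|g_k^M\|\min\{\Delta,\|g_k^M\|/b\}, \tag{5}$$

$$Pred_k\ge\tfrac12\lambda_k\Delta^2\ge-\tfrac12\lambda_{\min}(H_k^M)\Delta^2. \tag{6}$$

## 3 Global Convergence

Throughout this section we assume the following.

**A1** $f\in C^2(R^n)$.

**A2** The algorithm generates an infinite bounded sequence $\{x_k\}$.

The results of this section also hold for any nonnegative trial weights not exceeding (3).

Let $\Omega$ be a compact convex set containing all points within distance $\Delta_{\min}$ of an iterate. Let $b>0$ bound $\|\nabla^2f\|$ on $\Omega$, and let $\omega$ be the modulus of continuity of $\nabla^2f$ there. Since

$$H_k^M=(1-\mu_k)H_k+\mu_kH_{k-1}^M, \tag{7}$$

we have $\|H_k^M\|\le b$ at every trial. Define

$$r_k=\nabla m_k^M(x_{k+1})=g_k^M+H_k^Md_k=-\lambda_kd_k.$$

By (6), $\|r_k\|\,\|d_k\|\le2Pred_k$.

Before any replacement in Step 2, $g_k^M=(1-\mu_k)g_k+\mu_kr_{k-1}$. Hence, with or without the replacement, every trial with $k\ge1$ satisfies

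$$\|g_k^M-g_k\|\le\bar\mu\|g_k\|+2Pred_{k-1}, \tag{8}$$

$$\|g_k^M-g_k\|\le(\|g_k\|+\|r_{k-1}\|)\Delta,\qquad\|H_k^M-H_k\|\le2b\Delta. \tag{9}$$

Taylor's theorem and (9) give

$$|f(x_k)-f(x_k+d_k)-Pred_k|\le\big(\|g_k\|+\|r_{k-1}\|+b\Delta+\omega(\Delta)\big)\Delta^2. \tag{10}$$

We first check that first-order convergence needs no positive definiteness here.

**Lemma 2** *Under A1 and A2, the sequences $Pred_k$, $g_k$, $g_k^M$ and $r_k$ tend to zero.*

*Proof* For each accepted step there is $j\in\{l(k),k\}$ with

$$f(x_j)-f(x_{k+1})\ge\eta\sum_{i=j}^kPred_i.$$

As in [8], induction gives $f(x_0)-f(x_{k+1})\ge\eta\sum_{i=0}^kPred_i$. Thus $Pred_k\to0$. By (8), the vectors $g_k^M$ are bounded, and therefore so are the $r_k$.

Suppose that $\|g_k\|\ge\varepsilon>0$ for infinitely many $k$. For all large such $k$, (8) gives $\|g_k^M\|\ge(1-\bar\mu)\varepsilon/2$ at every trial. By (5) and (10), there is $\delta>0$, independent of $k$, such that every trial with $\Delta\le\delta$ has $\rho_{2,k}\ge\eta$. Hence $\Delta_k\ge\min\{\Delta_{\min},\delta/2\}$, and (5) contradicts $Pred_k\to0$.

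So $g_k\to0$, and (8) gives $g_k^M\to0$. Finally,

$$\|r_k\|^2\le\|r_k\|(\|g_k^M\|+b\|d_k\|)\le\|r_k\|\,\|g_k^M\|+2b\,Pred_k\to0.\qquad\square$$

**Lemma 3** *Under A1 and A2,*

$$H_k^M\succeq(1-\mu_k)H_k-\|r_{k-1}\|I\quad(k\ge1), \tag{11}$$

*and $\liminf_{k\to\infty}\lambda_{\min}(H_k^M)\ge0$.*

*Proof* We have $H_{k-1}^M\succeq-\lambda_{k-1}I$ and $\mu_k\lambda_{k-1}\le\|d_{k-1}\|\lambda_{k-1}=\|r_{k-1}\|$. With (7), this proves (11).

Suppose that $\lambda_{\min}(H_k^M)\le-\varepsilon<0$ for infinitely many $k$. By (11) and Lemma 2, $\lambda_{\min}(H_k)\le-\varepsilon/2$ for all large such $k$. By (9) and (6), every trial with $\Delta\le\varepsilon/(8b)$ then has $Pred_k\ge\varepsilon\Delta^2/8$.

Choose $\delta\in(0,\varepsilon/(8b)]$ with $b\delta+\omega(\delta)\le(1-\eta)\varepsilon/16$. For large $k$ we also have $\|g_k\|+\|r_{k-1}\|\le(1-\eta)\varepsilon/16$. By (10), every trial with $\Delta\le\delta$ is then accepted. Thus $\Delta_k\ge\min\{\Delta_{\min},\delta/2\}$ along the subsequence. Now (6) gives $Pred_k\ge\varepsilon\Delta_k^2/2$, contrary to Lemma 2. $\square$

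To pass from the model Hessians to the true ones, put

$$\mu=\limsup_{k\to\infty}\mu_k,\qquad L=\max\Big\{0,\ \limsup_{k\to\infty}\lambda_{\max}(H_k)\Big\},\qquad\sigma_n(\mu)=\sum_{i=1}^{n-1}\mu^i.$$

Note that $\mu\le\min\{\bar\mu,\Delta_{\min}\}<1$ and $\sigma_1=0$.

**Theorem 1** *Under A1 and A2, all limit points of $\{x_k\}$ are stationary, and the following hold.*

(i) *Every limit point $x^*$ satisfies $\lambda_{\min}(\nabla^2f(x^*))\ge-\dfrac{\mu}{1-\mu}L$.*

(ii) *At least one limit point $x^*$ satisfies $\lambda_{\min}(\nabla^2f(x^*))\ge-\sigma_n(\mu)L$.*

*Proof* Stationarity follows from Lemma 2. Fix $L'>L$. For large $k$, (7) gives

$$\lambda_{\max}(H_k^M)-L'\le\bar\mu\max\{0,\lambda_{\max}(H_{k-1}^M)-L'\}.$$

Hence $\limsup\lambda_{\max}(H_k^M)\le L$. By Lemma 3,

$$(1-\mu_k)H_k=H_k^M-\mu_kH_{k-1}^M\succeq-(\mu_kL+o(1))I,$$

which proves (i).

If (ii) fails, compactness gives $\nu>\sigma_n(\mu)L$ such that $\lambda_{\min}(H_k)\le-\nu$ for all large $k$. Choose $\varepsilon>0$ and $\mu'\in(\mu,1)$ so that

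$$\theta:=\frac{L+\varepsilon+\nu}{L+2\varepsilon}-1-\sigma_n(\mu')>0.$$

Let $P_k=(L+\varepsilon)I-H_k^M$, and let $u_k$ be a unit eigenvector for $\lambda_{\min}(H_k)$. For all large $k$ we have $\mu_k\le\mu'$ and

$$0\prec P_k\preceq(L+2\varepsilon)I,\qquad(L+\varepsilon)I-H_k\succeq(L+\varepsilon+\nu)u_ku_k^T.$$

It follows from (7) that

$$P_k-(1-\mu_k)(L+\varepsilon+\nu)u_ku_k^T\succeq\mu_kP_{k-1}\succeq0.$$

Taking determinants yields

$$\big[1-(1-\mu_k)(L+\varepsilon+\nu)\langle u_k,P_k^{-1}u_k\rangle\big]\det P_k\ge\mu_k^n\det P_{k-1}.$$

Since $\langle u_k,P_k^{-1}u_k\rangle\ge1/(L+2\varepsilon)$, the bracket is at most

$$1-(1-\mu_k)\big(1+\sigma_n(\mu_k)+\theta\big)=\mu_k^n-(1-\mu_k)\theta.$$

With $\theta'=(1-\mu')\theta$, we obtain

$$\mu_k^n(\det P_k-\det P_{k-1})\ge\theta'\det P_k>0.$$

As $\mu_k^n\le1$, this implies $\det P_k\ge(1+\theta')\det P_{k-1}$ for all large $k$. That is impossible because $0<\det P_k\le(L+2\varepsilon)^n$. $\square$

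**Corollary 1** *Under A1 and A2, if $\mu_k\to0$, then every limit point has a positive semidefinite Hessian. This applies to the memoryless algorithm, and to the algorithm obtained by including $\|g_k\|$ in the minimum (3).*

The next theorem describes what must happen when a run with nondegenerate limit points misses all minimizers.

**Theorem 2** *Assume A1 and A2, and suppose that $\nabla^2f$ is nonsingular at every limit point. Then one of the following holds.*

(i) *The sequence converges to a strict local minimizer.*

(ii) *The Hessian is indefinite at every limit point $p$, and for each such $p$ there are limit points $p^-,p^+$ such that $p^-,p,p^+$ are not collinear and*

$$\langle p-p^-,\nabla^2f(p)(p^+-p)\rangle=0. \tag{12}$$

*Proof* Suppose first that some limit point $p$ has a positive definite Hessian. Choose $\varepsilon>0$ such that the closed ball of radius $2\varepsilon$ about $p$ contains no other stationary point and $\nabla^2f$ is positive definite on it.

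By (11) and Lemma 2, $H_k^M$ is uniformly positive definite for all large $k$ with $x_k$ in this ball. Lemma 1 then gives $\|d_k\|=O(\|g_k^M\|)$, so $\|d_k\|<\varepsilon$ for all large such $k$. Since $g_k\to0$, only finitely many iterates satisfy $\varepsilon\le\|x_k-p\|\le2\varepsilon$. The iterates therefore eventually remain in the ball, and they converge to $p$.

Otherwise every limit point has a negative eigenvalue. If $\mu_k\to0$ along a subsequence, then $H_k-H_k^M\to0$ along it, and Lemma 3 gives a limit point with positive semidefinite Hessian. This is excluded, so $\liminf\|d_{k-1}\|\ge\liminf\mu_k>0$.

Given a limit point $p$, pass to a subsequence on which

$$(x_{k-1},x_k,x_{k+1},H_{k-1}^M,H_k^M,\mu_k)\to(p^-,p,p^+,B^-,B,\hat\mu).$$

The vectors $s^-=p-p^-$ and $s=p^+-p$ are nonzero. Since $H_k^Md_k=r_k-g_k^M\to0$, we have $B^-s^-=Bs=0$. Also $B\succeq0$ and

$$(1-\hat\mu)\nabla^2f(p)=B-\hat\mu B^-.$$

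This proves (12). If $s$ and $s^-$ were parallel, then $\nabla^2f(p)s=0$, contrary to nonsingularity. Finally, $\langle s^-,\nabla^2f(p)s^-\rangle\ge0$, so the Hessian is not negative definite. $\square$

## 4 Examples

All examples use the weights (3) exactly. Their iterates are bounded and their objectives are smooth, so Assumptions A1–A3 of [7] hold. Every first trial passes the monotone test $\rho_{2,k}\ge\eta$. The failures are therefore caused neither by nonmonotonicity nor by a shrinking radius.

### 4.1 Sharpness of the bounds

In this subsection $\bar\mu<\Delta_{\min}$, and we write $\mu=\bar\mu$. The next lemma turns a suitable polygon into a limit cycle.

**Lemma 4** *Let $p_j\in R^n$ and $B_j\succeq0$, $j\in Z$, have period $J$, with $p_1,\dots,p_J$ distinct. Put $s_j=p_{j+1}-p_j$, and suppose that*

$$\mu<\|s_j\|<\Delta_{\min},\qquad B_js_j=0,\qquad B_js_{j-1}\ne0.$$

*Then there are a coercive $f\in C^\infty(R^n)$ and a point $x_0$ for which Algorithm 2.1 satisfies $x_k-p_k\to0$ and*

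$$\nabla f(p_j)=0,\qquad\nabla^2f(p_j)=A_j:=\frac{B_j-\mu B_{j-1}}{1-\mu}.$$

*In this run $\mu_k=\mu$ for $k\ge1$. Every first trial has $H_k^M\succ0$, $\|d_k\|<\Delta_{\min}$ and $\rho_{2,k}\ge1$.*

*Proof* Put

$$q_j(x)=\tfrac12\langle x-p_j,A_j(x-p_j)\rangle,\qquad\alpha_j=\langle s_{j-1},B_js_{j-1}\rangle>0.$$

Choose $\theta\in(0,1/2]$ with $\theta^2\alpha_{j+1}\le\mu\alpha_j/2$ for all $j$. Fix a point $x_0$, distinct from the vertices, with $\mu<\|x_0-p_1\|<\Delta_{\min}$. For small $\tau>0$, define

$$t_k=\tau\theta^k,\qquad\varepsilon_k=t_k^{k+3},\qquad M_k=B_k+\varepsilon_kI\qquad(k\ge0).$$

The intended iterates are $x_k=p_k+t_ks_{k-1}$ for $k\ge1$. For small $\tau$, all the steps $d_k=x_{k+1}-x_k$ have length in $(\mu,\Delta_{\min})$.

For $k\ge1$ we prescribe

$$f(x_k)=q_k(x_k),\qquad g_k=-\frac{M_kd_k}{1-\mu},\qquad H_k=\frac{M_k-\mu M_{k-1}}{1-\mu}. \tag{13}$$

At $x_0$ we prescribe $H_0=M_0$, $g_0=-M_0d_0$ and $f(x_0)=q_1(x_1)+\frac12\langle d_0,M_0d_0\rangle$.

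We first construct a smooth function with these data. For $k\ge1$ we have $d_k=(1+t_{k+1})s_k-t_ks_{k-1}$, and hence

$$B_kd_k=-t_kB_ks_{k-1}=-(1-\mu)\nabla q_k(x_k). \tag{14}$$

So the gradient and Hessian in (13) differ from those of $q_k$ at $x_k$ by $O(\varepsilon_{k-1})$. Let $\phi_k$ be the quadratic that vanishes at $x_k$ and has these differences as its gradient and Hessian there.

Take a coercive smooth function $F$ that equals $q_j$ on a fixed neighborhood of each $p_j$ and has the prescribed data at $x_0$. Let $\chi$ be smooth, supported in the unit ball, and equal to one near zero. Set

$$f(x)=F(x)+\sum_{k\ge1}\chi\Big(\frac{4(x-x_k)}{\mu t_k}\Big)\phi_k(x).$$

For small $\tau$ the supports lie in the chosen neighborhoods. They are disjoint and contain no vertex, because $\|s_j\|>\mu$ and $\theta\le1/2$. For each fixed $i$, the $C^i$ norm of the $k$th term is $O(\varepsilon_{k-1}t_k^{-i})$, which is summable. Thus $f$ is smooth and coercive, has the prescribed data, and has the same derivatives as $q_j$ at $p_j$.

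We now follow the algorithm. The model $m_0^M$ has Hessian $M_0$ and minimizer $x_1$. If $m_{k-1}^M$ has Hessian $M_{k-1}$ and minimizer $x_k$, then (2) and (13) give

$$H_k^M=M_k\succ0,\qquad g_k^M=(1-\mu)g_k=-M_kd_k\ne0.$$

So $d_k$ is the unique solution of (4) at the first trial.

By construction, $\rho_{2,0}=1$. For $k\ge1$, (14) and the choice of $\theta$ give

$$Pred_k=\tfrac12\alpha_kt_k^2+\tfrac12\varepsilon_k\|d_k\|^2,\qquad f(x_k)-f(x_{k+1})\ge\frac{1-\mu/2}{1-\mu}\cdot\tfrac12\alpha_kt_k^2.$$

Since $\varepsilon_k\le\tau t_k^2$, we have $\rho_{2,k}\ge1$ for all $k$ when $\tau$ is small. $\square$

**Theorem 3** *Let $n\ge2$, $\eta\in(0,1)$ and $\mu=\bar\mu<\Delta_{\min}$.*

(i) *There are a coercive $C^\infty$ function and a run with $\mu_k=\mu$ for $k\ge1$ that has exactly $2n$ limit points. At each of them the Hessian has eigenvalues $-\sigma_n(\mu),1,\dots,1$. Thus equality holds in Theorem 1(ii).*

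(ii) *For every $\nu<\mu/(1-\mu)$, there are a coercive $C^\infty$ function and a bounded run, with $\mu_k=\mu$ for $k\ge1$ and $L>0$, that has a limit point with least Hessian eigenvalue below $-\nu L$.*

*Proof* Fix $\ell\in(\mu,\Delta_{\min})$, and let $e_1,\dots,e_n$ be the coordinate vectors.

(i) Define $u_j=e_j$ for $1\le j\le n$, and extend by $u_{j+n}=-u_j$. The edges $s_j=\ell u_j$ form a closed path through $2n$ distinct vertices of a cube. Put

$$B_j=I-\sum_{i=0}^{n-1}\mu^iu_{j-i}u_{j-i}^T.$$

Any $n$ consecutive vectors $u_j$ are orthonormal. Hence $B_j\succeq0$, $B_ju_j=0$ and $B_ju_{j-1}=(1-\mu)u_{j-1}\ne0$. The sums telescope:

$$B_j-\mu B_{j-1}=(1-\mu)I-(1-\mu^n)u_ju_j^T.$$

Therefore $A_j=I-(1+\sigma_n(\mu))u_ju_j^T$, and Lemma 4 applies.

(ii) In the plane of $e_1,e_2$, take a square whose sides each consist of $i_0$ edges of length $\ell$. Let $v_j$ be a unit normal to edge $j$ in that plane, and let $\Pi$ be the projector onto the remaining coordinates. If edge $j$ is the $i$th edge of its side, put

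$$B_j=(1-\mu^i)v_jv_j^T+\Pi.$$

For $i\ge2$ we get $A_j=v_jv_j^T+\Pi$. At a corner, where $i=1$,

$$A_j=v_jv_j^T-\frac{\mu(1-\mu^{i_0})}{1-\mu}v_{j-1}v_{j-1}^T+\Pi.$$

The largest eigenvalue of each $A_j$ is $1$. For large $i_0$, the least eigenvalue at a corner is below $-\nu$.

Now move the vertices slightly within the plane so that no two consecutive edges are parallel. Define $B_j$ by the same formula with the new normals. All hypotheses of Lemma 4 then hold, and the eigenvalues change by arbitrarily little. $\square$

*Remark 1* In (i), fix $\nu<\sigma_n(\mu)$ and take $\tau$ small enough that $\lambda_{\min}(H_k)<-\nu$ for all $k\ge1$. Each step is the interior minimizer of a strictly convex model and passes the test strictly. So any finite part of the run depends continuously on $x_0$, $\bar\mu$, $\Delta_{\min}$ and $f$ in the $C^2$ topology. For every $K$, the inequalities $\lambda_{\min}(H_k)<-\nu$, $1\le k\le K$, therefore hold on an open set of problems and parameters. Perturbing away the configuration (12) does not give a uniform bound on the time spent near saddle points.

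### 4.2 A polynomial with an attracting cycle of saddle points

Lemma 4 uses one starting point and a function with flat perturbations. Neither feature is needed for second-order convergence to fail.

**Theorem 4** *Let $\bar\mu,\eta\in(0,1)$ and $\Delta_{\min}>0$. There are a coercive polynomial $f$ on $R^2$ and a nonempty open set $U$ with the following property. For every $x_0\in U$, the limit points of Algorithm 2.1 are the vertices of a fixed regular polygon, and each vertex is a nondegenerate saddle point of $f$.*

*If $\min\{\bar\mu,\Delta_{\min}\}<1/4$ and $\eta\le3/4$, the polygon can be a triangle.*

The last condition includes the parameters $\bar\mu=0.01$, $\eta=0.25$, $\Delta_{\min}=0.1$ of [7]. By Theorem 2, three is the least possible number of limit points.

*Proof* Every step will have length $\Delta_{\min}$, so that $\mu_k=\mu:=\min\{\bar\mu,\Delta_{\min}\}$ for $k\ge1$. We measure length in units of $\Delta_{\min}$, keeping this value of the weight. Subscripts on $y$, $z$ and $w$ denote components.

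*Step 1: the polygon.* Choose a rational multiple $\beta\in(0,\pi)$ of $\pi$ such that $c=\cos\beta$ satisfies

$$\mu<c^2<1-\eta(1-\mu). \tag{15}$$

This is possible because $\eta<1$. Under the last condition of the theorem, take $\beta=2\pi/3$. Put $s=\sin\beta$ and $\gamma=\mu/c^2<1$.

Let $R$ be the rotation through $\beta$, and let $\Phi(z)=e_1+Rz$. Then $\Phi$ is a rotation of finite order about a point $o$. The points $p_k=\Phi^k(0)$ are the vertices of a regular polygon. We call $z$ the coordinates of $\Phi^k(z)$ in *frame $k$*. With

$$u=R^Te_1=(c,-s),\qquad v=R^Te_2=(s,c),$$

we have $\Phi(tu+av)=(1+t,a)$.

We identify quadratic polynomials that differ by a constant, and use the norm $\|q\|_*=\|\nabla q(o)\|+\|\nabla^2q\|$. It satisfies $\|q\circ\Phi\|_*=\|q\|_*$.

*Step 2: the polynomial.* For $\kappa>0$, put $W=-\kappa(e_1+Re_1)$. Choose a quadratic $h$ with

$$\nabla h(e_1)=W,\qquad\nabla h(0)=\gamma R^TW.$$

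Such an $h$ exists because every vector is the first column of some symmetric matrix. We have

$$\partial_1h(0)=-\gamma\kappa(1+c),\qquad\partial_1h(e_1)=-\kappa(1+c).$$

On the first axis, $h$ is therefore strictly concave with negative slope at zero. Consequently $e_1$ is its unique minimizer on the segment $[-e_1,e_1]$.

Also $h(0)-h(e_1)=\kappa(1+c)(1+\gamma)/2$, and $s^2>\eta(1-\mu)$ by (15). We can thus fix $\kappa$ so small that

$$\frac{s^4}{2(1-\mu)}>\eta\Big(\frac{s^2}2+h(0)-h(e_1)\Big). \tag{16}$$

The gradient of $h-\gamma h\circ\Phi$ vanishes at zero, so for some symmetric $Q$,

$$h(y)-\gamma h(\Phi(y))=\tfrac12\langle y,Qy\rangle+\text{const}. \tag{17}$$

Define the quartic form

$$\psi(tu+av)=\tfrac1{12}\langle u,Qu\rangle t^4+\tfrac13\langle u,Qv\rangle t^3a+\tfrac12\langle v,Qv\rangle t^2a^2.$$

It satisfies $\nabla^2\psi(u)=Q$.

Choose a unit vector $w$ with $w_1>0$ such that $p_*=e_1-w$ is not a vertex. In particular, $w_2\ne0$. For a parameter $\tau\in(0,1]$, we require at every vertex that

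$$(1-\mu)f(\Phi^k(z))=\tfrac12z_2^2-\tfrac\mu2\langle v,z\rangle^2+\psi(z)+O(\|z\|^5), \tag{18}$$

and at $p_*$ that

$$f(z)=\tfrac12z_2^2+\tau^2h(z)+O(\|z-p_*\|^5). \tag{19}$$

Hermite interpolation at these finitely many points gives such an $f=f^0+\tau^2f^1$, with polynomials $f^0,f^1$ independent of $\tau$. Add to $f^0$ the product of $\|x-p\|^{2D}$ over all interpolation points $p$. For large $D$, this preserves (18) and (19) and makes $f$ coercive.

The remainder bounds, and those for their derivatives, are uniform in $\tau$. Since $e_2$ and $v$ are independent, (18) makes every vertex a nondegenerate saddle point.

*Step 3: the subproblem.* We claim that there are $C,\delta_0>0$ with the following property. Suppose that $z$ is within $\delta_0$ of $0$ or of $p_*$, that $0<|t|\le\delta_0$, and that $\tilde h$ is a quadratic with $\|\tilde h-h\|_*\le\delta_0$. Then every minimizer $y$ of

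$$\tfrac12y_2^2+t^2\tilde h(y)\quad\text{s.t.}\quad\|y-z\|\le1$$

satisfies

$$\|y-z\|=1,\qquad|y_2|\le Ct^2,\qquad\Big|y_1-z_1-\sqrt{1-z_2^2}\Big|\le Ct^2. \tag{20}$$

To prove this, compare $y$ with the feasible point $y^*=(z_1+\sqrt{1-z_2^2},0)$. We obtain $y_2=O(|t|)$ and $\tilde h(y)\le\tilde h(y^*)$.

As $\delta_0\to0$, we have $y^*\to e_1$. The unit balls about $0$ and $p_*$ meet the first axis within $[-e_1,e_1]$. So any limit of the minimizers $y$ lies on this segment and has $h$-value at most $h(e_1)$. It must be $e_1$.

For small $\delta_0$ we therefore have $\partial_1\tilde h(y)<0$ and $y_1-z_1\ge w_1/2$. The optimality conditions are

$$t^2\partial_1\tilde h(y)+\lambda(y_1-z_1)=0,\qquad y_2+t^2\partial_2\tilde h(y)+\lambda(y_2-z_2)=0.$$

The first gives $0<\lambda=O(t^2)$, so the constraint is active. The second gives $y_2=O(t^2)$. Finally, $y_1=z_1+\sqrt{1-(y_2-z_2)^2}$, and $|z_2|$ is bounded away from one. This proves (20).

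*Step 4: an invariant family of states.* Put $K=2C/c^2$. Fix $\delta\in(0,\delta_0]$ such that (16) still holds, with a uniform margin, when $h$ is replaced by any $\tilde h$ with $\|\tilde h-h\|_*\le\delta$. From now on, the constants in $O(\cdot)$ may depend on $K$ but not on $k$ or $\tau$. We take $\tau$ sufficiently small.

Call iteration $k\ge1$ *trapped* if, in frame $k$, the iterate $z$ and the first trial model have the form

$$z=tu+av,\qquad0<|t|\le\tau,\qquad|a|\le Kt^2,$$

$$m_k^M(y)=\tfrac12y_2^2+t^2\tilde h(y)+\text{const},\qquad\|\tilde h-h\|_*\le\delta.$$

In a trapped iteration $z=(ct,-st)+O(t^2)$. Thus $g_k\ne0$ by (18), and $g_k^M\ne0$ because its second component is $-st+O(t^2)$.

By (20), the trial point is $(1+t^+,a^+)$ in frame $k$, where

$$t^+=ct+O(t^2),\qquad|a^+|\le Ct^2. \tag{21}$$

In frame $k+1$ this point is $t^+u+a^+v$. For small $\tau$, (21) implies

$$0<|t^+|\le\tfrac12(1+|c|)|t|,\qquad|a^+|\le K(t^+)^2. \tag{22}$$

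From (18) and (21),

$$f(x_k)-f(x_k+d_k)=\frac{s^4t^2}{2(1-\mu)}+O(|t|^3),$$

$$Pred_k=t^2\Big(\frac{s^2}2+\tilde h(0)-\tilde h(e_1)\Big)+O(|t|^3).$$

The choice of $\delta$ gives $\rho_{2,k}>\eta$ for small $\tau$, so the step is accepted.

In frame $k+1$, up to constants, the two parts of the next model are

$$(1-\mu)m_{k+1}(y)=\tfrac12y_2^2-\tfrac\mu2\langle v,y\rangle^2+\tfrac12(t^+)^2\langle y,Qy\rangle+O(|t|^3),$$

$$\mu m_k^M(\Phi(y))=\tfrac\mu2\langle v,y\rangle^2+\mu t^2\tilde h(\Phi(y)).$$

Here the remainder is a quadratic measured in $\|\cdot\|_*$, and $m_k^M$ is written in frame $k$. The terms in $\langle v,y\rangle^2$ cancel. Hence

$$m_{k+1}^M(y)=\tfrac12y_2^2+(t^+)^2\tilde h^+(y)+\text{const}.$$

Since $\mu(t/t^+)^2=\gamma+O(|t|)$, equation (17) yields

$$\|\tilde h^+-h\|_*\le\gamma\|\tilde h-h\|_*+O(|t|)\le\delta \tag{23}$$

for small $\tau$. So iteration $k+1$ is trapped.

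*Step 5: the starting points.* Let $U$ be the open ball of radius $\tau^2$ about $p_*+c\tau e_1$. For $x_0\in U$, (19) gives

$$m_0^M(y)=m_0(y)=\tfrac12y_2^2+\tau^2\tilde h(y)+\text{const},\qquad\|\tilde h-h\|_*=O(\tau).$$

The second component of $g_0$ is $-w_2+O(\tau)$, so $g_0\ne0$. Applying (20) with $t=\tau$ gives (21) and (22) for the first step. Its actual and predicted reductions both equal $w_2^2/2+O(\tau)$, so it is accepted.

The computation leading to (23) applies unchanged, and iteration 1 is trapped. By induction, all later iterations are trapped. Finally, (22) gives $x_k-p_k\to0$. $\square$

## 5 Conclusion

With exact Hessians and exact subproblem solutions, the convergence theorem of Yu and Wang does not extend to second-order necessary conditions in two or more variables. For bounded infinite runs, the memory can conceal negative curvature of size at most $(\mu+\cdots+\mu^{n-1})L$ at all limit points together, and at most $\mu L/(1-\mu)$ at any one of them. Both constants are optimal when $n\ge2$ and $\bar\mu<\Delta_{\min}$.

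The failure can occur from an open set of starting points on a planar polynomial adapted to the parameters. For nondegenerate limit points it requires the configuration (12). Including $\|g_k\|$ in the minimum that defines the weight removes the failure on all bounded infinite runs.

## References

1. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM J. Sci. Stat. Comput. **4**, 553–572 (1983)
2. Shultz, G.A., Schnabel, R.B., Byrd, R.H.: A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. SIAM J. Numer. Anal. **22**, 47–67 (1985)
3. Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Conn, A.R., Scheinberg, K., Vicente, L.N.: Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. SIAM J. Optim. **20**, 387–415 (2009)
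5. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137 (2026)
6. Gould, N.I.M., Lucidi, S., Roma, M., Toint, P.L.: A linesearch algorithm with memory for unconstrained optimization. In: High Performance Algorithms and Software in Nonlinear Optimization, pp. 207–223. Kluwer (1998)
7. Yu, Z., Wang, A.: Global convergence of a nonmonotone trust region algorithm with memory for unconstrained optimization. J. Math. Model. Algor. **10**, 109–118 (2011)
8. Toint, P.L.: Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints. Math. Program. **77**, 69–94 (1997)
9. Chayti, E.M., Doikov, N., Jaggi, M.: Improving stochastic cubic Newton with momentum. In: Proceedings of AISTATS, PMLR **258** (2025)
10. Puiu, C.O.: Rethinking exponential averaging of the Fisher. arXiv:2204.04718 (2022)
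11. Lai, T.L., Wei, C.Z.: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Stat. **10**, 154–166 (1982)
12. Cartis, C., Gould, N.I.M., Toint, P.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
13. Powell, M.J.D.: On search directions for minimization algorithms. Math. Program. **4**, 193–201 (1973)
14. Dai, Y.H.: A perfect example for the BFGS method. Math. Program. **138**, 501–530 (2013)
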